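# A Short Proof of the Index Theorem for Hiring and Retention

Claude

*Autonomous unpublished manuscript*

An employer who learns about her workers from their performance must repeatedly choose between the incumbent and someone else. Arlotto, Chick and Gans characterize her optimal choices as those with minimal Gittins index. We give a short, self-contained proof of this characterization for countably many arms, arbitrary measurable state spaces and every history. The proof fixes one retirement cost, rewrites the Bellman equation with nonnegative costs, and makes one contraction estimate. Necessity and sufficiency come from the same inequality. We also treat the objective in which every change of worker is charged. There, a positive firing cost requires a correction to the index of untried workers, and we prove the corrected statement.

## 1. Introduction

Index rules are easy to use. The employer attaches a number to each worker, based on his record alone, and employs a worker whose number is smallest. Proving that she can do no better is harder, particularly when the pool is infinite and her beliefs range over a space of probability measures.

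Theorem 1 of the working paper by Arlotto, Chick and Gans (henceforth ACG) makes two assertions. A worker is an optimal selection exactly when his index is minimal, and some optimal policy always selects such a worker. ACG argue by approximating priors with finitely supported ones and invoking the index theorem of Banks and Sundaram (1992). We prove the result directly, using only Banach's fixed-point theorem and elementary properties of expectations.

Section 3 describes the bandit model and its hiring version. In Section 4, we:

- bound the loss from any selection, above and below, by multiples of its index gap;
- deduce both of ACG's assertions for the bandit that defines their index, without compactness or continuity assumptions.

ACG account for costs in two ways that do not quite agree. Their index and their proof concern a bandit, in which a period's cost depends only on the selected worker's state. Their objective function instead charges for every change of worker. In Section 5, we:

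- characterize the optimal policies for that objective as well;
- show that ACG's index is correct for it when firing is free, but can fail otherwise unless the firing cost is added to the cost of a first hire.

Complete proofs are in the Appendix.

## 2. Literature review

The index theorem is due to Gittins and Jones (1974), and Frostig and Weiss (2016) compare its main proofs. The short induction of Tsitsiklis (1994) and the polyhedral proof of Bertsimas and Niño-Mora (1996) assume finitely many states, so they do not directly cover the hiring problem. Three other approaches apply to general states.

Interchange proofs (Gittins and Jones 1974, Varaiya et al. 1985) reorder the plays of an arbitrary policy, estimate the change in cost, and pass to a limit of repeated reorderings. Whittle (1980) constructs the value function by integrating a product of derivatives of one-armed values over all retirement levels, and then verifies the Bellman equation. Scully and Terenin (2025) give a recent probabilistic version of this argument.

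The proof of Weber (1992) is perhaps the simplest general one. It replaces rewards by running extrema of the indices, proves a fair-game inequality for an arm whose play is interrupted arbitrarily, and rearranges the resulting charges. Wang (2023) gives a detailed martingale treatment of such replacements. Necessity calls for an analysis of equality or for a further argument, such as the perturbation in *Off-Path Experimentation and Equilibrium Selection* (2026, Appendix K.1).

Our proof needs no formula for the value function, no differentiation or integration in the retirement level, no running extrema and no rearrangement. It also never follows an arm through the interruptions of a general policy. The only process in its three steps is one uninterrupted run of one arm. These omissions, and the fact that necessity needs no separate argument, are the sense in which it is simpler.

Several ingredients are borrowed. Moving one arm's run ahead of other plays is the idea behind the interchange proofs, and the retirement problem is Whittle's. The closest use of a sum of one-armed option values is the additive bound of Tsitsiklis (1986). Altering costs by a potential is standard (Ng et al. 1999), and loss bounds in terms of indices go back to Glazebrook (1982). Our contribution is the combination, particularly the contraction estimate in Step 2 of the proof, which we have not seen elsewhere.

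Banks and Sundaram (1994) show that index rules fail in general under switching costs, and they fold a cost of leaving an arm into a cost of entering it, as we do in Section 5. The published version of ACG (Arlotto et al. 2014) treats switching costs explicitly and applies results of Bergemann and Välimäki (2001). Our numbered references to ACG, and our counterexamples, concern the working paper only.

## 3. The Hiring and Retention Problem as a Bandit

### 3.1. Arms, Policies and Optimal Selections

There are finitely or countably many arms, numbered $1,2,\ldots$. Arm $i$ has a measurable state space, a Markov kernel and a measurable cost function $\kappa_i$. The costs are uniformly bounded. In each period one arm is selected. It incurs its cost and makes a transition, while the others stay fixed.

A *profile* $x=(x_i)$ lists the states of all arms. We regard functions of $x_i$ as functions of $x$, and write $P_if(x)$ for the expectation of $f$ after one transition of arm $i$. With discount factor $\gamma\in(0,1)$, a non-anticipating policy $\pi$ generates profiles $X_0=x,X_1,\ldots$ and has cost

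$$B_\pi(x)=\mathbb E\sum_{t\ge0}\gamma^t\kappa_{\pi(t)}(X_t).$$

By contraction, $F=\inf_i\{\kappa_i+\gamma P_iF\}$ has a unique bounded measurable solution. Define

$$\Delta_i=\kappa_i+\gamma P_iF-F,\qquad\text{so that}\qquad \Delta_i\ge0,\quad \inf_i\Delta_i=0. \tag{1}$$

**LEMMA 1.** *We have $F=\inf_\pi B_\pi$. A policy is optimal if and only if $\Delta_{\pi(t)}(X_t)=0$ almost surely for every $t$.*

Thus $\Delta_i(x)$ is the loss from committing to select $i$ first, and $i$ is an *optimal selection* at $x$ when $\Delta_i(x)=0$.

### 3.2. Workers

In ACG's model, the arms are infinitely many independent workers who start with a common prior. A worker's state is his employment history, or a Markov summary of it such as ACG's triple of posterior, experience $n$ and availability. His kernel $P$ is given by the predictive law of his next performance and quitting decision. We write $\mathcal S_t$ for the set of workers who have not quit by time $t$.

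The hiring, firing and quitting costs are $c_h,c_f,c_q\ge0$. The expected task cost $\bar c$ is bounded, and it is at most $c(K_{\sup})$ for an available worker. Following ACG, a worker who has quit is given the permanent task cost

$$c(K)>c(K_{\sup})+c_h+\max\{c_f,c_q\}. \tag{2}$$

Let $\varphi$ equal $c_f$ for an available worker and $c_q$ for one who has quit. Equations (11)–(13) of ACG define the index $M$ by

$$V=\min\{\varphi+m,\;c_h\mathbb 1(n=0)+\bar c+\gamma PV\},\qquad M=\sup\{m:V=\varphi+m\}. \tag{3}$$

We define the *hiring bandit with entry fee $\eta$* by giving every worker the cost function

$$\kappa^\eta=\eta\,\mathbb 1(n=0)+\bar c+\gamma P\varphi-\varphi. \tag{4}$$

For example, if $c_f=0$ and $\eta=c_h$, selecting an available worker costs the fee for a first hire, the task cost and the discounted expected quitting cost.

## 4. Structure of the Optimal Policy

For a general arm $i$ and a retirement cost $m\in\mathbb R$, let $V_i^m$ be the unique bounded measurable solution of

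$$V_i^m=\min\{m,\;\kappa_i+\gamma P_iV_i^m\}. \tag{5}$$

The Gittins index and the excess cost of continuing over retiring are

$$M_i=\sup\{m:V_i^m=m\},\qquad g_i^m=\kappa_i+\gamma P_iV_i^m-m.$$

We need only the following standard facts about them.

**LEMMA 2.** *The index is measurable, and $\inf\kappa_i\le(1-\gamma)M_i\le\kappa_i$. At any state where $m\le M_i$,*

$$(1-\gamma)(M_i-m)\le g_i^m\le M_i-m. \tag{6}$$

**THEOREM 1.** *Let $x$ be any profile, and let $m=\inf_jM_j(x_j)$. For every arm $i$,*

$$(1-\gamma)^2\,\big(M_i(x_i)-m\big)\;\le\;\Delta_i(x)\;\le\;M_i(x_i)-m. \tag{7}$$

*Consequently:*

(i) *Arm $i$ is an optimal selection at $x$ if and only if $M_i(x_i)=m$.*

(ii) *A policy is optimal if and only if, almost surely, it always selects an arm of minimal index.*

(iii) *Such a policy exists whenever the initial indices take finitely many values.*

The idea of the proof is a change of accounting. Call $m-V_j^m$ the option value of arm $j$. After a potential is added, each period's cost has two nonnegative parts: a penalty if the selected arm has index above $m$, and interest on the option values of the idle arms. At $x$, all option values are zero. Running an arm of index $m$ until its option value is again zero therefore costs nothing, and it makes no other arm more expensive. The contraction estimate shows that such a run can always be done first.

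To apply the theorem to workers, let $M^\eta$ be the index of the hiring bandit with fee $\eta$. Subtracting $\varphi$ from both sides of the Bellman equation in (3) gives (5) with cost $\kappa^{c_h}$. Hence ACG's index is exactly $M=M^{c_h}$.

**COROLLARY 1.** *Consider the hiring bandit with $0\le\eta\le c_h+c_f$. After any history, worker $i$ is an optimal selection at time $t$ if and only if*

$$M_i^\eta=\inf_{j\in\mathcal S_t}M_j^\eta,$$

*and there is an optimal policy that always selects such a worker. This remains true if selections are restricted to $\mathcal S_t$.*

The case $\eta=c_h$ is ACG's Theorem 1 for the bandit that defines their index, with arbitrary $c_h,c_f,c_q$. The proof applies unchanged to finitely many pools with different priors.

## 5. Extension: Charging for Every Change of Worker

We now turn to ACG's objective, their equation (7). All workers start untried, and policies must satisfy $\pi(t)\in\mathcal S_t$. Let $s_t=\mathbb 1(\pi(t)\ne\pi(t-1))$, and let $\varphi_t$ be the value of $\varphi$ for worker $\pi(t-1)$ at time $t$. The objective is

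$$C_\pi=c_h+\mathbb E\Big[\sum_{t\ge0}\gamma^t\,\bar c_{\pi(t)}(X_t)+\sum_{t\ge1}\gamma^t(c_h+\varphi_t)s_t\Big]. \tag{8}$$

A *recall* is a switch to a worker who has been employed before.

**THEOREM 2.** *Let $\eta=c_h+c_f$, and let $m_0$ be the value of $M^\eta$ for an untried worker.*

(i) *A policy minimizes $C_\pi$ if and only if, almost surely, it always selects a worker with minimal $M^\eta$ and, when $\eta>0$, makes no recall.*

(ii) *One such policy retains the incumbent while he is available with $M^\eta\le m_0$, and otherwise hires an untried worker.*

When $c_f=0$, this is ACG's index. When $c_f>0$, it differs from theirs only for untried workers, for whom (3) charges a firing cost upon retirement although nobody has been hired. The sum $c_h+c_f$ also appears in ACG's Theorem 3. Two examples show that the qualifications in Theorem 2 are needed.

**The fee must include the firing cost.** Suppose that ability is known, nobody quits, $c_h=0$ and $c_f=2$. Let the task cost have density $2(3-z)/9$ on $[0,3]$ for a worker's first task and $2z/9$ afterwards, so that its means are 1 and 2. Lemma 2, applied also to the absorbing set of tried states, gives $M=(1-\gamma)^{-1}-2$ for untried workers and $M=2(1-\gamma)^{-1}-2$ for tried ones.

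A policy that minimizes $M$ therefore replaces its worker every period and pays 3 in each period after the first. Keeping the first worker costs 2 in those periods. Thus ACG's Theorem 1, read with objective (8) and the uncorrected index, is false in general.

**Recalls must be excluded.** Suppose that $\bar c$ is constant for available workers, nobody quits, $c_f=0$ and $c_h>0$. Once two workers have been tried, both have minimal index. Under (8), however, returning to the first wastes $c_h$.

## 6. Conclusions

The index theorem can be proved at a given profile by using one retirement cost, the infimum of the indices at that profile. The argument rests on bounded costs, discounting, and the fact that transitions of different arms commute. Neither the size of the pool nor the form of the employer's beliefs plays a role. Charges for changing workers add one accounting identity.

## References

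Arlotto, A., S. E. Chick, N. Gans. Optimal hiring and retention policies for heterogeneous workers who learn. Working paper, University of Pennsylvania and INSEAD.

Arlotto, A., S. E. Chick, N. Gans. 2014. Optimal hiring and retention policies for heterogeneous workers who learn. *Management Science* **60**(1) 110–129.

Banks, J. S., R. K. Sundaram. 1992. Denumerable-armed bandits. *Econometrica* **60**(5) 1071–1096.

Banks, J. S., R. K. Sundaram. 1994. Switching costs and the Gittins index. *Econometrica* **62**(3) 687–694.

Bergemann, D., J. Välimäki. 2001. Stationary multi-choice bandit problems. *J. Econom. Dynam. Control* **25**(10) 1585–1594.

Bertsimas, D., J. Niño-Mora. 1996. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21**(2) 257–306.

Frostig, E., G. Weiss. 2016. Four proofs of Gittins' multiarmed bandit theorem. *Ann. Oper. Res.* **241** 127–165.

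Gittins, J. C., D. M. Jones. 1974. A dynamic allocation index for the sequential design of experiments. *Progress in Statistics*. North-Holland, Amsterdam, 241–266.

Glazebrook, K. D. 1982. On the evaluation of suboptimal strategies for families of alternative bandit processes. *J. Appl. Probab.* **19**(3) 716–722.

Ng, A. Y., D. Harada, S. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proc. 16th Internat. Conf. Machine Learning*, 278–287.

*Off-Path Experimentation and Equilibrium Selection*. 2026. arXiv:2612.39646.

Scully, Z., A. Terenin. 2025. The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872.

Tsitsiklis, J. N. 1986. A lemma on the multiarmed bandit problem. *IEEE Trans. Automat. Control* **31**(6) 576–577.

Tsitsiklis, J. N. 1994. A short proof of the Gittins index theorem. *Ann. Appl. Probab.* **4**(1) 194–199.

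Varaiya, P., J. Walrand, C. Buyukkoc. 1985. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automat. Control* **30**(5) 426–439.

Wang, C. 2023. The Gittins index is optimal for dynamic allocation with conditionally independent filtrations. arXiv:2312.09350.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* **2**(4) 1024–1033.

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B* **42**(2) 143–149.

## Appendix. Mathematical Results

**Proof of Lemma 1.** By (1),

$$\mathbb E\,\kappa_{\pi(t)}(X_t)=\mathbb E\big[\Delta_{\pi(t)}(X_t)+F(X_t)-\gamma F(X_{t+1})\big].$$

Multiplying by $\gamma^t$ and summing gives $B_\pi(x)=F(x)+\mathbb E\sum_t\gamma^t\Delta_{\pi(t)}(X_t)$. The terms of the sum are nonnegative. The sum is at most $\varepsilon/(1-\gamma)$ for the policy that always selects the first arm with $\Delta_i<\varepsilon$. Both claims follow. $\square$

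**Proof of Lemma 2.** Drop the subscript $i$. For $m\le m'$, value iteration from zero preserves $0\le V^{m'}-V^m\le m'-m$. Hence

$$(1-\gamma)(m'-m)\le g^m-g^{m'}\le m'-m.$$

At each state, $g^m$ is therefore continuous and strictly decreasing in $m$, with exactly one zero. Since $V^m=m$ if and only if $g^m\ge0$, that zero is $M$. Taking $m'=M$ gives (6), and $\{M\ge m\}=\{g^m\ge0\}$ gives measurability.

From $V^m\le m$ we get $g^m\le\kappa-(1-\gamma)m$, so $(1-\gamma)M\le\kappa$. If $(1-\gamma)m=\inf\kappa$, the constant $m$ solves (5), so $M\ge m$. $\square$

**Proof of Theorem 1.** Fix $x$ and $m=\inf_jM_j(x_j)$, which is finite by Lemma 2. Let $d_j$ and $u_j$ be the positive and negative parts of $g_j^m$. Then $u_j=m-V_j^m$, so

$$d_j-u_j=\kappa_j-(1-\gamma)m-\gamma P_ju_j. \tag{9}$$

By (6), $u_j(x)=0$ for all $j$, and $\inf_jd_j(x)=0$.

*Step 1: Make the costs nonnegative.* Put $U=\sum_ju_j$ and work on the set of profiles where $U<\infty$. This set contains $x$ and is closed under changing a coordinate. Define

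$$\Phi=F-m+U,\qquad \ell_j=d_j+(1-\gamma)\sum_{k\ne j}u_k\ \ge0.$$

These functions are bounded when finitely many coordinates vary and the rest are fixed, which justifies all expectations below. Since $P_ju_k=u_k$ for $k\ne j$, equations (1) and (9) give

$$\Phi+\Delta_j=\ell_j+\gamma P_j\Phi\qquad\text{for every }j. \tag{10}$$

*Step 2: Show that a free run does no harm.* Fix an arm $i$. From a profile $y$, select $i$ repeatedly, producing $Y_0=y,Y_1,\ldots$. Let

$$\sigma=\inf\{n\ge1:u_i(Y_n)=0\},\qquad Qf(y)=\mathbb E\big[\gamma^\sigma f(Y_\sigma);\,\sigma<\infty\big],\qquad h=Q\Phi-\Phi.$$

We claim that $h\le0$.

A completed run sets $u_i$ to zero and leaves the other arms unchanged. Hence $QU\le U$, and $Q\ell_j\le\gamma\ell_j$ for $j\ne i$. Also $QP_j=P_jQ$ for $j\ne i$ by Fubini's theorem, since the two kernels involve different coordinates. Applying $Q$ to $\Phi\le\ell_j+\gamma P_j\Phi$ and subtracting (10) gives

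$$h\le\Delta_j-(1-\gamma)\ell_j+\gamma P_jh\qquad(j\ne i). \tag{11}$$

Conditioning on the first step of the run gives $Q\Phi=\gamma P_i\big(\Phi+h\,\mathbb 1(u_i>0)\big)$. Subtracting (10) with $j=i$ yields

$$h\le\Delta_i+\gamma P_ih^+. \tag{12}$$

Let $a=\sup h^+$, which is finite because $F$ is bounded and $QU\le U$. By (11) and (12), $h\le\Delta_j+\gamma a$ for every $j$. Since $\inf_j\Delta_j=0$ at every profile, $a\le\gamma a$. Thus $a=0$, as claimed.

*Step 3: Start the run at $x$.* The idle arms now have $u_k=0$. For $1\le n<\sigma$ we have $u_i(Y_n)>0$, so $\ell_i(Y_n)=d_i(Y_n)=0$, and (10) gives $\Phi(Y_n)\le\gamma P_i\Phi(Y_n)$. Therefore $\mathbb E[\gamma^{\sigma\wedge n}\Phi(Y_{\sigma\wedge n})]$ is nondecreasing in $n\ge1$. Its first value is $\gamma P_i\Phi(x)$ and its limit is $Q\Phi(x)$. By (10),

$$\Delta_i(x)-d_i(x)=\gamma P_i\Phi(x)-\Phi(x)\le h(x). \tag{13}$$

As $h\le0$, this gives $\Delta_i(x)\le d_i(x)$. Combining (13) with (11) and $h\le0$ also gives

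$$-d_i(x)\le\Delta_j(x)-(1-\gamma)d_j(x)\qquad(j\ne i).$$

The last inequality is trivially true for $j=i$. Since $i$ was arbitrary and $\inf_id_i(x)=0$, we conclude that

$$(1-\gamma)\,d_j(x)\le\Delta_j(x)\le d_j(x)\qquad\text{for every }j.$$

Because $d_j(x)=g_j^m(x_j)$, inequality (6) now gives (7).

Part (i) is immediate, and (ii) follows from Lemma 1. For (iii), at most $t$ arms have moved by time $t$. The indices therefore still take finitely many values, and selecting the first arm of minimal index defines the required policy. $\square$

**Proof of Corollary 1.** A worker who has quit has the constant cost $c(K)-(1-\gamma)c_q$. By Lemma 2, applied to his absorbing set of states, this constant is $1-\gamma$ times his index. For an available worker, Lemma 2 and (2) give

$$(1-\gamma)M^\eta\le\kappa^\eta\le c_h+c(K_{\sup})+\gamma\max\{c_f,c_q\}<c(K)-(1-\gamma)c_q.$$

After any history the indices take finitely many values, so their minimum is attained, and only in $\mathcal S_t$. Theorem 1 gives both assertions. From every such history the optimal index policy uses only available workers. Restricting selections to $\mathcal S_t$ therefore changes neither the value nor the optimal selections. $\square$

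**Proof of Theorem 2.** Set $s_0=1$, so that $c_h=\eta s_0-c_f$. For $t\ge1$, $s_t=0$ implies $\varphi_t=c_f$, and so

$$(c_h+\varphi_t)s_t=\eta s_t+\varphi_t-c_f.$$

Substituting in (8) gives

$$C_\pi=\mathbb E\sum_{t\ge0}\gamma^t\big[\eta s_t+\bar c_{\pi(t)}(X_t)+\gamma\varphi_{t+1}-c_f\big].$$

We have $s_t=1$ exactly when period $t$ is a first hire or a recall. Comparison with (4) gives

$$C_\pi=B_\pi+\eta\,\mathbb E\sum_{t\ge1}\gamma^t\,\mathbb 1(\text{recall at }t), \tag{14}$$

where $B_\pi$ is the cost in the hiring bandit with fee $\eta$.

Under the policy in (ii), every dismissed worker has index above $m_0$, and untried workers have index $m_0$. The policy therefore always selects a minimal index in $\mathcal S_t$, and it never recalls. By Theorem 1 and Corollary 1, it minimizes both terms on the right of (14), which proves (ii). Any other policy is optimal exactly when it also minimizes both terms. By Theorem 1(ii), this is the condition in (i). $\square$
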